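# Minimax Rates of Kernel Density Estimation for Dynamical Systems with Polynomial Decay of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of an invariant density on $\mathbb R^d$ from one trajectory of a dynamical system, or more generally of a $\mathcal C$-mixing process. Hang, Steinwart, Feng and Suykens showed that under geometric mixing the kernel estimator comes within logarithmic factors of the i.i.d. rates. We determine the minimax rates when the mixing coefficients for $s$-Hölder observables decay like $k^{-a}$, for an arbitrary $a>0$. First, the exact i.i.d. rate holds under $L_1$-norm if $a>(d+s)/(2d)$, which allows non-summable coefficients, and under $L_\infty$-norm if $a>(d+s)/d$. Second, below each threshold there are two slower regimes, and the kernel estimator is optimal in both. Upper and lower bounds agree up to constants, apart from at most three values of $a$ for each norm, where they agree up to logarithms. The lower bounds hold already for orbits of deterministic ergodic maps. Third, for $a\neq s/d$ we characterize the bandwidth sequences that give universal $L_1$-consistency.

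**Keywords:** kernel density estimation, dynamical system, $\mathcal C$-mixing process, universal consistency, minimax rates, martingale decomposition

## 1 Introduction

The invariant density of a dynamical system describes where its orbits spend their time. When the map is unknown, this density $f$ has to be learned from an observed orbit $X_1,\dots,X_n$. The standard tool is the kernel estimator
$$f_{D,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
For independent data and a compactly supported $\alpha$-Hölder density, it attains the minimax rates $n^{-\alpha/(2\alpha+d)}$ under $L_1$-norm and $(\log n/n)^{\alpha/(2\alpha+d)}$ under $L_\infty$-norm. It is $L_1$-consistent exactly when $h\to0$ and $nh^d\to\infty$ (Devroye, 1983). Ergodicity alone does not permit consistent density estimation (Adams and Nobel, 1998), so for dependent data some quantitative assumption is needed.

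Deterministic orbits are not strongly mixing. A suitable substitute is the $\mathcal C$-mixing condition of Maume-Deschamps (2006), which controls correlations only for regular observables. Using the Bernstein inequality of Hang and Steinwart (2017), Hang et al. (2016) proved that if the coefficients decay like $\exp(-bk^\gamma)$, then the error in both norms is at most of order
$$\big((\log n)^{1+2/\gamma}/n\big)^{\alpha/(2\alpha+d)}.\tag{1}$$
Yuan and Spindler (2022) lowered the logarithmic loss in that Bernstein inequality and refined the uniform rate. For polynomial decay, their inequality loses a power of $n$. So do the uniform rates of Ragache and Wintenberger (2006), who asked for the minimax rates in that setting.

In this paper we find the minimax rates for coefficients of order $k^{-a}$, measured on $s$-Hölder observables. Put $q=1+s/d$. For $\alpha\le d$, which includes the range $\alpha\le1$ of (1), they are as follows.

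| Decay | Minimax $L_1$ rate | Decay | Minimax $L_\infty$ rate |
|---|---|---|---|
| $a>q/2$ | $n^{-\alpha/(2\alpha+d)}$ | $a>q$ | $(\log n/n)^{\alpha/(2\alpha+d)}$ |
| $q-1<a<q/2$ | $n^{-a\alpha/(q\alpha+ad)}$ | $1/2<a<q$ | $n^{-a\alpha/(2a\alpha+d+s)}$ |
| $a<q-1$ | $n^{-a\alpha/(a\alpha+\alpha+s)}$ | $a<1/2$ | $n^{-a\alpha/(\alpha+d+s)}$ |

The first row removes the extra logarithms from (1), and it replaces geometric decay by the smallest polynomial exponents possible. The other rows show what happens beyond these thresholds. Our theorems cover every $\alpha>0$ and assume nothing about joint densities.

Section 2 fixes the setting. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations

We use the maximum norm $\|\cdot\|$ on $\mathbb R^d$, with closed balls $B(x,r)$, and write $B_r=B(0,r)$ and $H_r=\mathbb R^d\setminus B_r$. For a measure $Q$ we write $Qg=\int g\,dQ$. For a function $\varphi$ we write $\varphi_h=h^{-d}\varphi(\cdot/h)$. Throughout, $n\ge3$ and $0<h\le1$.

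The constants $c,C$ and those hidden in $\lesssim$ may depend on the kernel and on the parameters of the classes under consideration. They do not depend on $n$, $h$, the confidence level or the particular process.

### 2.2 Dynamical Systems and $\mathcal C$-mixing Processes

Fix $s\in(0,1]$ and let $q=1+s/d\in(1,2]$. Let $\mathcal C$ be the space of bounded $s$-Hölder functions on $\mathbb R^d$, with norm and dual norm
$$\|g\|_{\mathcal C}=\|g\|_\infty+\sup_{x\ne y}\frac{|g(x)-g(y)|}{\|x-y\|^s},\qquad \|\nu\|_*=\sup_{\|g\|_{\mathcal C}\le1}|\nu g|.$$

**Definition 1.** A stationary process $(X_t)_{t\ge1}$ with marginal law $P$ is *$\mathcal C$-mixing* with rate $(d_k)$ if, for all $t,k\ge1$, almost surely
$$\|\mathcal L(X_{t+k}\mid X_1,\dots,X_t)-P\|_*\le d_k .$$
It is *time-reversed $\mathcal C$-mixing* if the same bound holds for $\mathcal L(X_t\mid X_{t+k},X_{t+k+1},\dots)$. We denote by $\mathcal M(a,c_0)$ the class of processes that have one of these properties with $d_k=c_0k^{-a}$, and whose marginal has a Lebesgue density $f$.

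The supremum in $\|\cdot\|_*$ can be restricted to a fixed countable set of functions. By $L_1$–$L_\infty$ duality, Definition 1 is therefore the definition by correlations used in Hang et al. (2016). A dynamical system $(T,P)$, with $T$ a $P$-preserving map, generates the process $X_1\sim P$, $X_{t+1}=T(X_t)$.

Hang et al. list five spaces of observables: $L_\infty$, $BV$, Hölder, Lipschitz and $C^1$. Mixing for any of them, with $BV$ taken on a bounded interval, implies mixing for $C^1$ at the same rate up to a constant. Mollifying $g\in\mathcal C$ at scale $d_k$ then gives $\mathcal C$-mixing with rate $O(d_k^s)$. Thus a process that mixes geometrically for one of these spaces belongs to $\mathcal M(a,c_0)$ for every $a$ and $s$, with a suitable $c_0$.

### 2.3 Kernel Density Estimation: Assumptions and Formulations

For $\alpha>0$ put $m_\alpha=\lceil\alpha\rceil-1$. Let $\Sigma(\alpha,R)$ consist of the densities on $\mathbb R^d$ whose derivatives of orders $0,\dots,m_\alpha$ are bounded by $R$, and whose derivatives of order $m_\alpha$ are $(\alpha-m_\alpha)$-Hölder with constant $R$. Let $\Sigma_0(\alpha,R)$ be the subclass supported in $[0,1]^d$.

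**Assumption 2.** We consider the following conditions on $K:\mathbb R^d\to\mathbb R$.

(i) $K\in\mathcal C$ is supported in $B_1$, and $\int K=1$.

(ii) The moments of $K$ of orders $1,\dots,m_\alpha$ vanish.

(iii) For some $\beta>0$, we have $\|K-K(\cdot-y)\|_{\mathcal C}\lesssim\|y\|^\beta$ for $\|y\|\le1$.

Condition (i) is always in force. Condition (ii) is empty for $\alpha\le1$. Condition (iii) holds if $K$ is Hölder of some order larger than $s$, or has a Lipschitz gradient.

With $D=n^{-1}\sum_{i\le n}\delta_{X_i}$, the estimator is $f_{D,h}=K_h*D$. Its mean is $f_{P,h}=K_h*P$.

## 3 Consistency and Convergence Analysis

We split $f_{D,h}-f$ into the deterministic term $f_{P,h}-f$ and the stochastic term $f_{D,h}-f_{P,h}$. Unless stated otherwise, the process belongs to $\mathcal M(a,c_0)$.

### 3.1 Bounding the Deterministic Error Term

The following facts are classical. They follow from the continuity of translations in $L_1$ and from Taylor's formula.

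**Lemma 3.** For every density $f$, we have $\|f_{P,h}-f\|_1\to0$ as $h\to0$. Under Assumption 2(ii), $\|f_{P,h}-f\|_\infty\lesssim h^\alpha$ for $f\in\Sigma(\alpha,R)$, and hence $\|f_{P,h}-f\|_1\lesssim h^\alpha$ for $f\in\Sigma_0(\alpha,R)$.

### 3.2 Bounding the Stochastic Error Term

#### 3.2.1 An Overview of the Analysis

We write $D-P$ as a sum of martingales, one for each time scale $k$ in
$$\mathcal T=\{1,2,4,\dots\}\cap[1,n].$$
The increments at scale $k$ are differences of conditional laws that lie within $O(k^{-a})$ of $P$. Testing such a law directly against a bump of width $h$ costs a factor $h^{-s}$.

One can do better because conditional laws are positive. To put much extra mass into a small cell, a probability measure must collect it from a much larger neighbourhood, and $\|\cdot\|_*$ detects this. The next proposition quantifies this for all cells at once.

#### 3.2.2 Bounding the Local Masses

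For $M\ge1$ let
$$G_M=\{x:\ P(B(x,r))\le Mr^d\text{ for all }r>0\}.$$
Note that $G_M=\mathbb R^d$ if $M\ge2^d\|f\|_\infty$.

**Proposition 4.** Let $\varphi$ be supported in $B_2$ with $\|\varphi\|_{\mathcal C}\le1$, put $g_x=\varphi((x-\cdot)/h)$, and let $\Lambda$ be a translate of $h\mathbb Z^d$. If $Q$ is a probability measure with $\|Q-P\|_*\le\delta$, then
$$\sum_{x\in\Lambda}|(Q-P)g_x|\lesssim\min\{1,\delta h^{-s}\},\qquad \sum_{x\in\Lambda\cap G_M}|(Q-P)g_x|^q\lesssim\delta .$$

#### 3.2.3 Oracle Inequalities under $L_1$-Norm and $L_\infty$-Norm

For $k\ge1$ put
$$u_k=\frac{k}{nh^d},\qquad w_k=\min\{k^{-a/q},\,k^{-a}h^{-s}\}.$$

**Theorem 5.** Let $G\subset G_M$ be a Borel set of volume at most $M$, and put
$$\Psi_k=\min\big\{u_k^{1/2}w_k,\ u_k^{1-1/q}k^{-a/q},\ k^{-a}h^{-s}\big\},\qquad \Gamma=\sum_{k\in\mathcal T}\sqrt{k/n}\,\min\{1,k^{-a}h^{-s}\}.$$
Then $\mathbb E\int_G|f_{D,h}-f_{P,h}|\lesssim\sum_{k\in\mathcal T}\Psi_k$. Moreover, for every $\tau>0$, with probability at least $1-e^{-\tau}$,
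$$\int_G|f_{D,h}-f_{P,h}|\lesssim\sum_{k\in\mathcal T}\Psi_k+\sqrt\tau\,\Gamma .$$

**Theorem 6.** Suppose that Assumption 2(iii) holds and $\|f\|_\infty\le R$. For $\tau\ge1$ put
$$\sigma_k^2=u_kw_k\min\{1,w_kh^{-d}\},\qquad \ell_k=\log\max\{1,w_kh^{-d}\},\qquad \Delta=\sum_{k\in\mathcal T}\sigma_k\sqrt{\tau+\ell_k}.$$
Then $\|f_{D,h}-f_{P,h}\|_\infty\lesssim\Delta+\Delta^2$, both in expectation and with probability at least $1-e^{-\tau}$.

In Theorem 6, the quantity $\ell_k$ takes the place of the logarithm of a covering number. It vanishes at large time scales, which is why the slow $L_\infty$ rates contain no logarithm.

### 3.3 Results on Universal Consistency

**Theorem 7.** Let $K\ge0$ and $a\ne s/d$. The following are equivalent.

(a) For every $c_0$ and every process in $\mathcal M(a,c_0)$, $\|f_{D,h_n}-f\|_1\to0$ in probability.

(b) $h_n\to0$ and $nh_n^{\max\{d,\,s/a\}}\to\infty$.

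If $a>s/d$ and (b) holds, the convergence is almost sure.

For $a>s/d$, condition (b) is Devroye's condition for independent data. Hang et al. (2016) require geometric mixing and $nh_n^d/(\log n)^{1+2/\gamma}\to\infty$.

### 3.4 Convergence Rates under $L_1$-Norm

With $\bar\alpha=\min\{\alpha,d\}$, define
$$E_1=\max\Big\{2\alpha+d,\ \ 2\alpha+d+\bar\alpha\Big(\frac qa-2\Big),\ \ \bar\alpha+\frac{\alpha+s}{a}\Big\}.\tag{2}$$

**Theorem 8.** Suppose that Assumption 2(ii) holds and $f\in\Sigma_0(\alpha,R)$. Let $h=n^{-1/E_1}$. If $a\notin\{1/2,\,q-1,\,q/2\}$, then
$$\mathbb E\|f_{D,h}-f\|_1\lesssim n^{-\alpha/E_1}.$$
For the excluded values of $a$, this holds with an extra factor $\log n$. If $a>q/2$, then $\|f_{D,h}-f\|_1\lesssim n^{-\alpha/(2\alpha+d)}$ with probability at least $1-\exp(-n^c)$, for some $c>0$.

We next treat the two tail conditions of Hang et al. (2016). Here we make no claim of optimality.

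**Theorem 9.** Suppose that Assumption 2(ii) holds, $a>q$ and $f\in\Sigma(\alpha,R)$. Let $\eta>0$.

(i) Suppose that $P(H_r)\lesssim r^{-\eta d}$ for $r\ge1$. Put $A=(1+\eta)d+\alpha\eta+\alpha\max\{1,\eta\}$ and $h=n^{-(1+\eta)/A}$. Then $\mathbb E\|f_{D,h}-f\|_1\lesssim n^{-\alpha\eta/A}$, with an extra factor $\log n$ if $\eta=1$.

(ii) Suppose that $P(H_r)\lesssim e^{-cr^\eta}$ for $r\ge1$. Put $h=(n(\log n)^{2d/\eta})^{-1/(2\alpha+d)}$. Then
$$\mathbb E\|f_{D,h}-f\|_1\lesssim n^{-\alpha/(2\alpha+d)}(\log n)^{d^2/(\eta(2\alpha+d))}.$$

In case (i), the exponent of Hang et al. has $1+\eta$ in place of $\max\{1,\eta\}$, so the gain is a power of $n$.

### 3.5 Convergence Rates under $L_\infty$-Norm

Define
$$E_\infty=\max\Big\{2\alpha+\frac{d+s}a,\ \frac{\alpha+d+s}{a}\Big\},\qquad h_n^*=\begin{cases}(\log n/n)^{1/(2\alpha+d)},&a>q,\\ n^{-1/E_\infty},&a\le q.\end{cases}\tag{3}$$

**Theorem 10.** Suppose that Assumption 2 holds and $f\in\Sigma(\alpha,R)$. If $a\notin\{1/2,q\}$, then
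$$\mathbb E\|f_{D,h_n^*}-f\|_\infty\lesssim(h_n^*)^\alpha .$$
For the excluded values of $a$, this holds with an extra factor $(\log n)^{3/2}$. If $a>q$, the bound also holds with probability at least $1-1/n$.

No assumption on the support or the tails of $f$ is needed here.

### 3.6 Minimax Lower Bounds

Let $\mathcal S$ be the class of systems $(T,P)$ in which $T$ is an ergodic $P$-preserving Borel map of $[0,1]^d$, the density of $P$ lies in $\Sigma_0(\alpha,R)$, and the orbit is time-reversed $\mathcal C$-mixing with rate $c_0k^{-a}$.

**Theorem 11.** There is $R_0=R_0(\alpha,d)$ such that, for all $a,c_0>0$, $R\ge R_0$ and all large $n$,
$$\inf_{\hat f}\sup_{\mathcal S}\mathbb E\|\hat f-f\|_1\gtrsim n^{-\alpha/E_1},\qquad \inf_{\hat f}\sup_{\mathcal S}\mathbb E\|\hat f-f\|_\infty\gtrsim(h_n^*)^\alpha .$$
The infima are over all estimators based on $X_1,\dots,X_n$.

Thus Theorems 8 and 10 give the minimax rates both over $\mathcal S$ and over all processes in $\mathcal M(a,c_0)$ with density in $\Sigma_0(\alpha,R)$.

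### 3.7 Comments and Discussions

Yuan and Spindler (2022) replace the factor $(\log n)^{2/\gamma}$ in the Bernstein inequality behind (1) by $(\log n)^{1/\gamma}$. Blanchard and Zadorozhnyi (2019) prove a comparable inequality for Banach-valued sums. Both results shrink the effective sample size. Theorems 8 and 10 show that no such loss occurs in density estimation once $a>q/2$ or $a>q$, respectively. These papers and Hang et al. (2016) allow an abstract seminorm, whereas we treat the concrete spaces of Section 2.2.

In dimension one, Dedecker and Prieur (2005) and Dedecker and Merlevède (2017) obtain i.i.d. rates for integrated risks under summability conditions on coefficients defined by indicators of half-lines. For a bounded density and $s=1$, those coefficients are $O(k^{-a/2})$ on $\mathcal M(a,c_0)$. Their work therefore already gives the expectation bound of Theorem 8 for $d=s=1$ and $a>2$. Theorems 8 and 11 show that the true threshold in this case is $a=1$. That i.i.d. rates can survive long-range dependence has been observed for $\beta$-mixing data by Deb and Mukherjee (2024).

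Ragache and Wintenberger (2006) use a Lipschitz coefficient $\tilde\phi$ that involves several future times, together with further conditions on joint laws or on the map. Their uniform rates for polynomial decay require $a\ge4$ and miss the i.i.d. rate by a power of $n$. Their $\tilde\phi$ dominates our coefficient with $s=1$, so Theorem 10 gives the exact i.i.d. rate in their class as soon as $a>1+1/d$.

Several ingredients are borrowed. The dyadic martingale decomposition is in the spirit of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005). For a single cell, Proposition 4 is the smoothing argument by which Dedecker and Prieur (2005) compare dependence coefficients. The summed form is a relative of the transport interpolation inequalities of Cinti and Otto (2016). Expanding a smoothed norm along a martingale is standard (see Pinelis, 1994), and Lemma 13 uses a stopping argument of Hoffmann-Jørgensen type. Rarely refreshed Markov chains are a familiar source of lower bounds, and Lemma 14 hides such a chain with a one-time pad.

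## 4 Proofs of Section 3

**Proof of Proposition 4.** Put $v_x=|(Q-P)g_x|\le2$. The function $g_x$ is supported in $B(x,2h)$, and each point lies in at most $5^d$ of these balls. Hence every finite sum $\sum\pm g_x$ has supremum norm at most $5^d$ and $\mathcal C$-norm at most $3\cdot5^dh^{-s}$. Choosing the signs of $(Q-P)g_x$ gives the first bound.

For the second, let $\kappa=(4\cdot5^d3^{d+1}M)^{-1}$ and $r_x=(\kappa v_x)^{1/d}\le1$. Then $v_x^q=\kappa^{-s/d}r_x^sv_x$. By the first bound, the points with $r_x<h$ contribute at most $Ch^s\sum v_x\lesssim\delta$.

Let $S$ be the finite set of $x\in\Lambda\cap G_M$ with $r_x\ge h$, which we may assume nonempty. Put
$$A=\sum_{x\in S}r_x^sv_x,\qquad g(z)=\max_{x\in S}\,(3r_x-\|z-x\|)_+^s .$$
Then $\|g\|_{\mathcal C}\le4$, and $g\ge r_x^s$ on $B(x,2h)$ for $x\in S$. Since $v_x\le(Q+P)(B(x,2h))$,
$$A\le5^d(Q+P)g\le5^d(4\delta+2Pg).$$
Since $S\subset G_M$,
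$$Pg\le\sum_{x\in S}M(3r_x)^{d+s}\le3^{d+1}M\kappa A .$$
Thus $A\le4\cdot5^d\delta+A/2$, and so $A\lesssim\delta$. ∎

If the process is time-reversed $\mathcal C$-mixing, then $(X_n,\dots,X_1)$ satisfies the forward condition and has the same empirical measure. For Theorems 5 and 6 we may therefore assume the forward condition.

**Lemma 12.** There are random probability measures $D^{(k)}$, $k=1,2,4,\dots$, with $D^{(1)}=D$ and $D^{(k)}=P$ for $k>n$, that have the following property. For each $k\in\mathcal T$ there are a filtration $(\mathcal G_l)$ and finitely many deterministic weights $0<p_l\le2k/n$ with sum one, such that
$$D^{(k)}=\sum_lp_lQ_l,\qquad D^{(2k)}=\sum_lp_lQ_l'.$$
Here $Q_l$ is a $\mathcal G_l$-measurable probability measure, $Q_l'=\mathbb E[Q_l\mid\mathcal G_{l-1}]$, and almost surely
$$\|Q_l-P\|_*+\|Q_l'-P\|_*\lesssim k^{-a}.$$

**Proof.** Let $\mathcal F_t=\sigma(X_i:1\le i\le\min\{t,n\})$, which is trivial for $t\le0$. Put
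$$t_k(i)=k(\lfloor i/k\rfloor-1)+1,\qquad Q_{i,k}=\mathcal L(X_i\mid\mathcal F_{t_k(i)}),\qquad D^{(k)}=\frac1n\sum_{i=1}^nQ_{i,k}.$$
We have $t_1(i)=i$, and $t_k(i)\le0$ for $k>n$. For $k\ge2$ we have $i-t_k(i)\ge k/2$. Hence $\|Q_{i,k}-P\|_*\lesssim k^{-a}$, a bound that is trivial for $k=1$.

For $0\le l\le n/(2k)$, let $I_l=\{1\le i\le n:\lfloor i/(2k)\rfloor=l\}$ and $p_l=|I_l|/n$. Let $\mathcal G_l=\mathcal F_{2kl+1}$ for $l\ge-1$. Define $Q_l$ and $Q_l'$ as the averages of $Q_{i,k}$ and $Q_{i,2k}$ over $i\in I_l$. For such $i$,
$$t_{2k}(i)=2k(l-1)+1\le t_k(i)\le2kl+1 .$$
The assertions follow from the tower property and the convexity of the norm. ∎

**Proof of Theorem 5.** Fix $k\in\mathcal T$. Put $\xi_l=p_lK_h*(Q_l-Q_l')$ and $S_l=\sum_{j\le l}\xi_j$.

Let $V=K_h*(Q-P)$, where $Q$ is $Q_l$ or $Q_l'$. We integrate Proposition 4 over the lattices $y+h\mathbb Z^d$, $y\in[0,h)^d$. Using $d(q-1)=s$ and $\|\cdot\|_{\ell_2}\le\min\{\|\cdot\|_{\ell_1},\|\cdot\|_{\ell_q}\}$, we obtain
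$$\int|V|\lesssim\min\{1,k^{-a}h^{-s}\},\qquad \int_G|V|^q\lesssim k^{-a}h^{-s},\qquad\int_GV^2\lesssim h^{-d}w_k^2 .\tag{4}$$
For $p\in[1,2]$ we have $\sum_lp_l^p\le(2k/n)^{p-1}$. Hence, almost surely,
$$\sum_l\int_G|\xi_l|^p\lesssim\lambda^p\tag{5}$$
for each of the pairs
$$(p,\lambda)=(2,\ u_k^{1/2}w_k),\qquad(q,\ u_k^{1-1/q}k^{-a/q}),\qquad(1,\ k^{-a}h^{-s}).$$
Choose a pair with $\lambda=\Psi_k$, and let $\rho(t)=\sqrt{\lambda^2+t^2}$. Since $|\rho'|\le1$ and $0\le\rho''\le1/\lambda$,
$$\rho(t+z)-\rho(t)-\rho'(t)z\le\min\{2|z|,\,z^2/(2\lambda)\}\le2\lambda^{1-p}|z|^p .$$
Apply this with $t=S_{l-1}(x)$ and $z=\xi_l(x)$, sum over $l$, and integrate over $G$. As $|t|\le\rho(t)$, (5) gives
$$\int_G|K_h*(D^{(k)}-D^{(2k)})|\le C\Psi_k+W_k,\qquad W_k=\sum_l\int_G\rho'(S_{l-1})\,\xi_l .$$

By Fubini's theorem, the summands of $W_k$ are martingale differences. By (4), they are bounded by $Cp_l\min\{1,k^{-a}h^{-s}\}$. The Azuma–Hoeffding inequality shows that $W_k$ is centered and sub-Gaussian with parameter $C\sqrt{k/n}\min\{1,k^{-a}h^{-s}\}$. By Hölder's inequality, $\sum_kW_k$ is centered and sub-Gaussian with parameter $C\Gamma$. Since $D-P=\sum_{k\in\mathcal T}(D^{(k)}-D^{(2k)})$, both assertions follow. ∎

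For the uniform norm we use the following inequality of Freedman (1975). Let $S$ be a finite sum of martingale differences bounded in absolute value by $B$, and let $V$ be the sum of their conditional variances. Then, for $z,v>0$,
$$\mathbb P(|S|\ge z,\ V\le v)\le2\exp\Big(-\frac{z^2}{2(v+Bz)}\Big).$$
We need a version in which the probability is proportional to the variance.

**Lemma 13.** In this setting, for all $v>0$ and $t\ge1$,
$$\mathbb P\big(|S|>3(\sqrt{vt}+Bt),\ V\le v\big)\le2e^{-t}\,\frac{\mathbb EV}{v}.$$

**Proof.** Stop when the absolute value of the partial sum first reaches $\sqrt v$. By Doob's inequality, this happens with probability at most $\mathbb EV/v$. At that time the absolute value is at most $\sqrt v+B$.

On the event in question, stopping occurs, and the remaining increments sum to more than $z=\sqrt{2vt}+2Bt$ in absolute value. Their conditional variances sum to at most $v$. Given the past at the stopping time, this has probability at most $2e^{-t}$ by Freedman's inequality. ∎

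**Proof of Theorem 6.** Fix a smooth $\bar K\ge0$ supported in $B_1$, with $\bar K\ge1$ on $B_{1/2}$. Put
$$Z=1+\max_{k=1,2,4,\dots}\|\bar K_h*D^{(k)}\|_\infty<\infty .$$
Then $D^{(k)}(B(x,2h))\le4^dZh^d$ for all $x$ and $k$, and this includes the measure $P$. For $t\ge1$ write
$$b_k(t)=\sigma_k\sqrt{Z(t+\ell_k)}+\sigma_k^2(t+\ell_k).$$

*Step 1: one lattice.* Let $\varphi$, $g_x$ and $\Lambda$ be as in Proposition 4. We claim that, with probability at least $1-Ce^{-t}$,
$$\sup_{x\in\Lambda}|\varphi_h*(D^{(k)}-D^{(2k)})(x)|\lesssim b_k(t).\tag{6}$$

Since $f$ is bounded, Proposition 4 gives $\sum_{x\in\Lambda}((Q-P)g_x)^2\lesssim w_k^2$ for $Q=Q_l$ and $Q=Q_l'$. The martingale $S(x)=\sum_lp_l(Q_l-Q_l')g_x$ therefore has increments at most $B=Cw_kk/n$, and $|S(x)|\lesssim w_k$. Its conditional variances sum to
$$V(x)\le\sum_lp_l^2\,\mathbb E\big[((Q_l-P)g_x)^2\mid\mathcal G_{l-1}\big].$$
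In particular,
$$\sum_{x\in\Lambda}V(x)\lesssim\frac knw_k^2=h^{2d}\sigma_k^2e^{\ell_k}.\tag{7}$$
We also have $((Q_l-P)g_x)^2\lesssim w_k(Q_l+P)|g_x|$. By Lemma 12,
$$V(x)\lesssim\frac knw_k\,(D^{(2k)}+P)|g_x|\lesssim\frac knw_kZh^d .$$
Combined with (7), this yields $V(x)\le C_1Zh^{2d}\sigma_k^2$ for some constant $C_1$.

Apply Lemma 13 with $t'=t+\ell_k$ in place of $t$ and with $v=C_1zh^{2d}\sigma_k^2$, for every $x\in\Lambda$ and every $z\in\{1,2,4,\dots\}$. By (7), the exceptional probabilities sum to at most $Ce^{-t}$. Outside the exceptional events, choose $z\in[Z,2Z)$. This gives
$$h^{-d}\sup_{x\in\Lambda}|S(x)|\lesssim\sigma_k\sqrt{Zt'}+\min\{u_kw_kt',\ w_kh^{-d}\}.$$
If $w_k\ge h^d$, then $u_kw_k=\sigma_k^2$. Otherwise we bound the minimum by the geometric mean of its entries, which is $\sigma_k\sqrt{t'}$. This proves (6).

*Step 2: chaining.* Let $F=K_h*(D^{(k)}-D^{(2k)})$. For $x\in\mathbb R^d$, let $x_m$ be $x$ rounded down to $2^{-m}h\mathbb Z^d$. Since $F$ is continuous,
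$$F(x)=F(x_0)+\sum_{m\ge1}\big(F(x_m)-F(x_{m-1})\big).$$
The $m$-th difference equals $\varphi_h*(D^{(k)}-D^{(2k)})(x_m)$, where $\varphi=K-K(\cdot-2^{-m}y)$ for some $y\in\{0,1\}^d$. This $\varphi$ is supported in $B_2$ and satisfies $\|\varphi\|_{\mathcal C}\lesssim2^{-m\beta}$.

The grid $2^{-m}h\mathbb Z^d$ consists of $2^{md}$ translates of $h\mathbb Z^d$. Apply (6) to each translate and each $y$, with $t+dm$ in place of $t$. We have $\sum_m2^{md}e^{-dm}<\infty$ and $b_k(t+dm)\le(1+dm)b_k(t)$. Hence $\|F\|_\infty\lesssim b_k(t)$ with probability at least $1-Ce^{-t}$. The same argument applies to $\bar K$.

Let $Y_k$ be the smallest $t\ge1$ for which both bounds hold. Then $\mathbb P(Y_k>t)\le Ce^{-t}$, and so $(\mathbb EY_k^\tau)^{1/\tau}\lesssim\tau$.

*Step 3: eliminating $Z$.* Put $A=\sum_{k\in\mathcal T}\sigma_k\sqrt{Y_k+\ell_k}$, so that $\sum_kb_k(Y_k)\le\sqrt ZA+A^2$. Telescoping the bounds for $\bar K$ and using $\|\bar K_h*P\|_\infty\lesssim1$ gives $Z\lesssim1+\sqrt ZA+A^2$. Therefore $Z\lesssim1+A^2$. The bounds for $K$ now give
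$$\|f_{D,h}-f_{P,h}\|_\infty\lesssim A+A^2 .$$
By Minkowski's inequality, $(\mathbb EA^{2\tau})^{1/(2\tau)}\lesssim\Delta$. Hence $(\mathbb E\|f_{D,h}-f_{P,h}\|_\infty^\tau)^{1/\tau}\lesssim\Delta+\Delta^2$. Jensen's and Markov's inequalities finish the proof. ∎

**Proof of Theorem 7.** *(b) implies (a).* Let $G=G_M\cap B_{M^{1/d}/2}$. The Hardy–Littlewood maximal function of $f$ is finite almost everywhere, so $P(G)\to1$ as $M\to\infty$. Since $f_{D,h}$ and $f_{P,h}$ are probability densities,
$$\|f_{D,h}-f\|_1\le2\int_G|f_{D,h}-f_{P,h}|+2P(G^c)+3\|f_{P,h}-f\|_1 .$$
By Lemma 3, it suffices to show that the integral tends to zero for fixed $M$. We apply Theorem 5 with
$$\Psi_k\le\min\big\{(nh^d)^{-(1-1/q)}k^{(s/d-a)/q},\ k^{-a}h^{-s}\big\}.$$

If $a<s/d$, the first entry increases with $k$, the second decreases, and they agree at $k=(nh^{-s})^{1/(1+a)}$. Hence $\sum_k\Psi_k\lesssim(n^ah^s)^{-1/(1+a)}\to0$.

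If $a>s/d$, the first entry gives $\sum_k\Psi_k\lesssim(nh^d)^{-(1-1/q)}\to0$. Choose $\theta\in(0,1]$ with $a\theta<1/2$. Since $\min\{1,y\}\le y^\theta$, we have, once $nh^d\ge1$,
$$\Gamma\lesssim(n^ah^s)^{-\theta}\le n^{-\theta(a-s/d)}.$$
Taking $\tau=2\log n$ and applying the Borel–Cantelli lemma gives almost sure convergence.

*(a) implies (b).* For i.i.d. data and a nonnegative kernel, $L_1$-convergence in probability forces $h_n\to0$ and $nh_n^d\to\infty$ (Devroye, 1983). Suppose that $nh_n^{s/a}$ stays bounded along a subsequence.

Let $X_t=\sum_{j\ge1}2^{-j}\xi_{t,j}$, where the digits are independent stationary chains, uniform on $\{0,1\}^d$. At each step, digit $j$ is redrawn with probability $\pi_j=2^{-js/a}$ and is otherwise kept. Then $X_t$ is uniform on $[0,1]^d$. In $X_{t+k}$, replace every digit that has not been redrawn since time $t$ by an independent copy. The resulting point is uniform and independent of the past. So the mixing coefficient at lag $k$ is at most
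$$\sum_j2^{-js}(1-\pi_j)^k\le\sum_j\pi_j^ae^{-k\pi_j}\lesssim k^{-a}.$$

Choose $j_n$ with $8h_n\le2^{-j_n}<16h_n$. Along the subsequence, $n\sum_{j>j_n}\pi_j$ is bounded. Thus, with probability bounded away from zero, no digit beyond $j_n$ is redrawn up to time $n$. On this event the sample contains at most $2^{j_nd}$ distinct points, so $f_{D,h_n}$ is supported on a set of volume at most $4^{-d}$. Its $L_1$ error is then at least $3/4$, which contradicts (a). ∎

**Proof of Theorem 8.** The bias is $O(h^\alpha)$, and Theorem 5 applies with $G=[-1,2]^d$, which supports $f_{D,h}-f_{P,h}$. We first show that $\Psi_k\le h^\alpha$ for every real $k\ge1$.

Write $k^{-a}=h^t$ with $t\ge0$, so that $u_k=h^{E_1-d-t/a}$. If $t\ge\alpha+s$, then $\Psi_k\le k^{-a}h^{-s}\le h^\alpha$. The other entries of $\Psi_k$ show that $\Psi_k\le h^\alpha$ whenever $E_1$ is at least one of the numbers
$$e_1(t)=d+\frac ta+2\Big(\alpha-\frac tq\Big),\qquad e_2(t)=d+\frac ta+\frac{q\alpha-t}{q-1},\qquad e_3(t)=d+\frac ta+2(\alpha+s-t).$$
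Use $e_1$ on $[0,q\bar\alpha]$. On $[q\bar\alpha,\alpha+s]$, use $e_2$ if $\alpha\le d$ and $e_3$ if $\alpha>d$. This defines a continuous function that is affine on both intervals. Its values at $0$, $q\bar\alpha$ and $\alpha+s$ are the three entries of (2), so it never exceeds $E_1$.

Next, $\log\Psi_k$ is a concave, piecewise affine function of $\log k$, with slopes among
$$\frac12-\frac aq,\qquad\frac12-a,\qquad\frac{q-1-a}q,\qquad-a .$$
If $a\notin\{1/2,q-1,q/2\}$, none of these is zero. Then $\Psi_k$ decays geometrically along $\mathcal T$ on both sides of its maximum, and $\sum_k\Psi_k\lesssim h^\alpha$. For every $a$, the sum is $O(h^\alpha\log n)$.

Finally, let $a>q/2$. Then $a>1/2$, $a>s/d$ and $E_1=2\alpha+d$. Splitting the sum at $k=h^{-s/a}$ gives $\Gamma\lesssim(nh^{s/a})^{-1/2}$. Take $\tau=h^{s/a-d}$, which is a positive power of $n$. Then $\sqrt\tau\,\Gamma\lesssim(nh^d)^{-1/2}=h^\alpha$. ∎

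**Proof of Theorem 9.** Let $g_x=K((x-\cdot)/h)$ and $F=|K|_h*f$. Conditioning on one of the two variables and applying Proposition 4 gives
$$|\mathrm{Cov}(g_x(X_1),g_x(X_{1+k}))|\lesssim k^{-a/q}P|g_x| .$$
This is summable in $k$ because $a>q$. Hence
$$\mathbb E|f_{D,h}(x)-f_{P,h}(x)|\lesssim\min\Big\{\sqrt{F(x)/(nh^d)},\ F(x)\Big\}.$$
For $r\ge2$ we have $\int_{H_r}F\lesssim P(H_{r-1})$, and Lemma 3 gives
$$\|f_{P,h}-f\|_1\lesssim r^dh^\alpha+P(H_{r-1}).$$

In case (i), optimizing over $r$ bounds the bias by $Ch^{\alpha\eta/(1+\eta)}$. The Cauchy–Schwarz inequality on dyadic shells gives
$$\mathbb E\|f_{D,h}-f_{P,h}\|_1\lesssim\sum_{j\ge0}\min\Big\{\sqrt{2^{jd(1-\eta)}/(nh^d)},\ 2^{-jd\eta}\Big\}\lesssim(nh^d)^{-\min\{1/2,\ \eta/(1+\eta)\}},$$
with an extra factor $\log n$ if $\eta=1$.

In case (ii), the same estimate bounds the stochastic term by $C(nh^d)^{-1/2}$. Taking $r=C(\log n)^{1/\eta}$ bounds the bias by $Ch^\alpha(\log n)^{d/\eta}$. Substituting the stated bandwidths proves both claims. ∎

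**Proof of Theorem 10.** Write $h=h_n^*$ and $k_0=h^{-(d+s)/a}$. For $k\le k_0$ we have $w_k=k^{-a/q}\ge h^d$, and for $k\ge k_0$ we have $w_k=k^{-a}h^{-s}\le h^d$. Thus
$$\sigma_k^2=\frac{k_0}n\begin{cases}(k/k_0)^{1-a/q},&k\le k_0,\\(k/k_0)^{1-2a},&k\ge k_0,\end{cases}\qquad \ell_k=\frac aq\log\max\Big\{1,\frac{k_0}k\Big\}.$$

If $a>q$, then $\sigma_k$ decays geometrically from $\sigma_1=(nh^d)^{-1/2}$. With $\tau=\log n$ we obtain $\Delta\lesssim\sqrt{\log n/(nh^d)}=h^\alpha$.

If $a\le q$, take $\tau=1$ and note that $k_0\le n$. There are three cases.

- For $1/2<a<q$, the terms decay geometrically on both sides of $k_0$, while $\ell_k$ grows only linearly in $\log(k_0/k)$. Hence $\Delta\lesssim\sqrt{k_0/n}=h^\alpha$.
- For $a<1/2$, the largest scale dominates, and $\Delta\lesssim(k_0/n)^a=h^\alpha$.
- For $a\in\{1/2,q\}$, there are $O(\log n)$ terms, each $O(h^\alpha\sqrt{\log n})$.

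In all cases $\Delta\lesssim1$. Theorem 6 and Lemma 3 complete the proof. ∎

The lower bounds are first obtained for hidden Markov processes. The following lemma transfers them to deterministic systems.

**Lemma 14.** Let $(Z_t)$ be a stationary Markov chain on a finite set, with marginal $\pi$ and strictly positive transition matrix $p$. For each state $z$, let $Q_z$ be an absolutely continuous probability measure on $[0,1]^d$, and put $P=\sum_z\pi(z)Q_z$. Given the chain, draw $Y_t\sim Q_{Z_t}$ independently. Suppose that
$$\big\|\mathbb E[Q_{Z_1}\mid Z_{1+k}]-P\big\|_*\le\tfrac12c_0k^{-a}\qquad\text{for all }k\ge1.\tag{8}$$
Then, for all $n$ and $\varepsilon>0$, there is a random Borel map $T$ of $[0,1]^d$ with the following properties.

(a) Every realization of $T$ preserves $P$, is ergodic, and is time-reversed $\mathcal C$-mixing with rate $c_0k^{-a}$.

(b) If $X_1\sim P$ is independent of $T$ and $X_{t+1}=T(X_t)$, then the laws of $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$ are within $\varepsilon$ in total variation.

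**Proof.** The construction has a parameter $J=2^m$, which tends to infinity. Constants in this proof may depend on the chain and on $n$, but not on $J$.

*Step 1: binary coordinates.* Cut $[0,1]^d$ into two boxes of equal $P$-mass by a hyperplane orthogonal to the first axis. Cut each piece in the same way along the next axis, and continue cyclically. Each round of cuts halves the mean side length in its direction and leaves the other means unchanged. Hence the boxes of depth $i$ have mass $2^{-i}$, and
$$\text{the mean of }(\operatorname{diam})^s\text{ over the boxes of depth }i\text{ is }O(2^{-is/d}).\tag{9}$$
The binary address of a point therefore identifies $([0,1]^d,P)$, modulo null sets, with a sequence of fair bits.

Let $I_1,\dots,I_J$ be the boxes of depth $m$. We write a point as $(j,\omega)$, where $I_j$ contains it and $\omega$ lists its remaining bits.

*Step 2: a random colouring.* Give the boxes independent colours $\chi(j)$, with
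$$\mathbb P(\chi(j)=z)=J\pi(z)Q_z(I_j).$$
Let $P_z^\chi$ be the restriction of $P$ to the boxes of colour $z$. For $\|g\|_{\mathcal C}\le1$, the variable $P_z^\chi g$ has variance at most $1/J$, and its mean tends to $\pi(z)Q_zg$ by (9). The unit ball of $\mathcal C$ is totally bounded in $C([0,1]^d)$. So there are numbers $\eta_J\to0$ such that, with probability at least $1-\eta_J$,
$$\max_z\|P_z^\chi-\pi(z)Q_z\|_*\le\eta_J .\tag{10}$$
Call such a colouring *good*. The terms $o(1)$ below are uniform over good colourings and box indices.

Put $\kappa_k(z,z')=p^k(z,z')/\pi(z')$. For a good colouring, the colour frequencies are $\pi(z)+o(1)$. Hence the matrix $\kappa_1(\chi(j),\chi(j'))$ has row and column averages $1+o(1)$. Subtract from each entry its row average and its column average, add one plus the overall average, and divide by $J$. For large $J$ this gives a positive doubly stochastic matrix.

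By Birkhoff's theorem, that matrix is a convex combination of permutation matrices. Rounding the weights to dyadic rationals, we obtain an integer $b\ge1$ and permutations $\varsigma_\zeta$, $\zeta\in\{0,1\}^b$, whose average matrix $\Pi$ satisfies $J\Pi(j,j')=\kappa_1(\chi(j),\chi(j'))+o(1)$. By induction, for each fixed $k$,
$$J\Pi^k(j,j')=\kappa_k(\chi(j),\chi(j'))+o(1).\tag{11}$$
Since $c\le J\Pi\le C$ entrywise, Doeblin's contraction argument also gives
$$|J\Pi^k(j,j')-1|\le Ce^{-ck}\qquad\text{for all }k\ge1.\tag{12}$$

*Step 3: the map and its mixing rate.* Attach a binary sequence $\vartheta_j$, called its key, to each box. With $\oplus$ denoting bitwise addition modulo two, define
$$T(j,\omega)=(\varsigma_\zeta(j),\omega'),\qquad\text{where }\ \omega\oplus\vartheta_j=(\zeta,\omega'),\quad\zeta\in\{0,1\}^b .$$
Fix a good colouring and arbitrary keys. If $(j,\omega)$ is uniform, then $j$, $\zeta$ and $\omega'$ are independent and uniform. So $T$ preserves $P$.

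Write $X_t=(j_t,\omega_t)$, and let $\zeta_t$ be the word read at time $t$. By induction, $j_1,\zeta_1,\dots,\zeta_k,\omega_{k+1}$ are independent and uniform. The vector $(j_1,\zeta_1,\dots,\zeta_l)$ is in bijection with the box of depth $m+lb$ that contains $X_1$. By Bayes' formula, for $0\le l<k$, its conditional law given $X_{k+1}$ has density
$$J\Pi^{k-l}(j_{l+1},j_{k+1})\le C$$
with respect to the uniform law.

Let $\|g\|_{\mathcal C}\le1$, and let $g_l$ be obtained by averaging $g$ with respect to $P$ over the boxes of depth $m+lb$. By (9) and (12),
$$\big|\mathbb E[(g-g_l)(X_1)\mid X_{k+1}]\big|\le C(J2^l)^{-s/d},\qquad\big|\mathbb E[g_l(X_1)\mid X_{k+1}]-Pg\big|\le Ce^{-c(k-l)} .$$
The variable $X_{k+1}$ determines all later ones. Taking $l=\lfloor k/2\rfloor$ therefore bounds the time-reversed coefficient by $Ce^{-ck}$, uniformly in $J$. This is at most $c_0k^{-a}$ for $k>k_*$, where $k_*$ does not depend on $J$.

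For $k\le k_*$, take $l=0$ and put $z'=\chi(j_{k+1})$. By (10) and (11), uniformly in $g$ and the keys,
$$\mathbb E[g(X_1)\mid X_{k+1}]=\sum_z\kappa_k(z,z')P_z^\chi g+o(1)=\mathbb E[Q_{Z_1}g\mid Z_{1+k}=z']+o(1).$$
By (8), the rate $c_0k^{-a}$ thus holds at every lag once $J$ is large. The indicator of an invariant set is then uncorrelated with every $g\in\mathcal C$, and hence is constant. This proves (a).

*Step 4: the law of the orbit.* Draw $\chi$ conditionally on being good, and draw the keys as independent sequences of fair bits. Condition first on $\chi$. If $j_t$ has not been visited before, its key is still uniform given $X_1,\dots,X_t$. In that case $j_{t+1}$ has law $\Pi(j_t,\cdot)$, and $\omega_{t+1}$ is uniform and independent of it.

The orbit can therefore be coupled with the Markov chain that has these transitions, until some box is visited twice. A repeated visit by time $n$ has probability $O(1/J)$. With respect to $P^{\otimes n}$, that Markov chain has the bounded density
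$$\prod_{t<n}J\Pi(j_t,j_{t+1})=\prod_{t<n}\kappa_1(\chi(j_t),\chi(j_{t+1}))+o(1).$$

Now average over $\chi$. Removing the conditioning on goodness changes the average by $o(1)$. For distinct $j_1,\dots,j_n$, the colours are then independent, and the average equals
$$\sum_{z_1,\dots,z_n}\pi(z_1)\prod_{t<n}p(z_t,z_{t+1})\prod_{t\le n}JQ_{z_t}(I_{j_t})+o(1).$$
By martingale convergence, the function equal to $JQ_z(I_j)$ on $I_j$ converges boundedly and $P$-almost everywhere to $dQ_z/dP$. So the averaged density converges in $L_1(P^{\otimes n})$ to the density of $(Y_1,\dots,Y_n)$. This proves (b). ∎

**Proof of Theorem 11.** Fix a smooth density $f_0$ that is supported in $[0,1]^d$ and equals one on $U=[1/4,3/4)^d$. Let $P_0$ be its law. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_\infty=1$.

For $h$ a negative power of two, partition $U$ into $(2h)^{-d}$ small cubes $C_i$ of side $h$. Let $\psi_i$ be the copy of $\psi$ transported to $C_i$, so that $\|\psi_i\|_\infty=1$. Choose $R_0$ so that $f_0+\sum_ia_i\psi_i\in\Sigma_0(\alpha,R_0)$ whenever $|a_i|\le h^\alpha$ for all $i$.

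*Step 1: the hidden chains.* Given a positive probability vector $\pi$ and a real $k\ge1$, let $(Z_t)$ be the stationary chain that is redrawn from $\pi$ with probability $1/k$ at each step, and otherwise stays put. It is reversible, and
$$\mathbb E[Q_{Z_1}\mid Z_{1+t}]-P=(1-1/k)^t\,(Q_{Z_{1+t}}-P).$$
Since $e^{-t/k}\lesssim(k/t)^a$, condition (8) holds if
$$\max_z\|Q_z-P_0\|_*\le c_1k^{-a},\tag{13}$$
where $c_1>0$ depends only on $a$ and $c_0$.

Consider two such models that differ only in the vectors $\pi$ and $\pi'$. The expected number of draws is at most $1+n/k$. By the data processing inequality, the Kullback–Leibler divergence between the two samples is at most $(1+n/k)\,\mathrm{KL}(\pi,\pi')$. Suppose that
$$(1+n/k)\,\mathrm{KL}(\pi,\pi')\le1/8 .\tag{14}$$
Then the samples are within $1/4$ in total variation, by Pinsker's inequality.

Replace each model by the random system of Lemma 14, with $\varepsilon=1/8$. The invariant densities are unchanged, and the two orbit laws are within $1/2$ in total variation. The risk under a random system is an average of risks over $\mathcal S$. It therefore suffices to bound it from below.

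*Step 2: the $L_1$ bound.* Let $r\in[h,1/2]$ and $N\in[1,(2r)^{-d}]$ be powers of two, and let $\theta,\epsilon\in(0,1/2]$. Partition $U$ into large cubes of side $r$, and split these into $N$ groups of equal size. Let $U_i$ be the large cube containing $C_i$.

A state $z=((i_1,e_1),\dots,(i_N,e_N))$ selects one small cube and one sign in each group. Let $Q_z$ have density
$$f_0+\theta\sum_{j=1}^N\Big[(r/h)^d\big(\mathbf 1_{C_{i_j}}+e_j\psi_{i_j}\big)-\mathbf 1_{U_{i_j}}\Big].$$
This function is nonnegative. Each bracket has integral zero, has $L_1$-norm at most $2r^d$, and is supported in a cube of side $r$. Hence
$$\|Q_z-P_0\|_*\le2N\theta r^{d+s}.\tag{15}$$

For $v\in\{\pm1\}^{(2h)^{-d}}$, let $\pi_v$ make the $N$ pairs independent, with $(i,e)$ having probability $N(2h)^d(1+\epsilon v_ie)/2$ within its group. The indicators cancel on average, and the marginal density is
$$f_v=f_0+N(2r)^d\theta\epsilon\sum_iv_i\psi_i .\tag{16}$$
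If $v$ and $v'$ differ in one coordinate, then
$$\mathrm{KL}(\pi_v,\pi_{v'})=N(2h)^d\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4N(2h)^d\epsilon^2 .\tag{17}$$

Take $h\asymp n^{-1/E_1}$. Choose the other parameters according to which entry of (2) is largest, with $c$ a small constant.

| Entry of (2) | $N$ | $r$ | $\theta$ | $\epsilon$ | $k$ |
|---|---|---|---|---|---|
| first | $1$ | $1/2$ | $c$ | $ch^\alpha$ | $1$ |
| second | $1$ | $\asymp h^{\bar\alpha/d}$ | $c$ | $ch^{\alpha-\bar\alpha}$ | $h^{-q\bar\alpha/a}$ |
| third | $\asymp h^{\bar\alpha-d}$ | $h$ | $ch^{\alpha-\bar\alpha}$ | $c$ | $h^{-(\alpha+s)/a}$ |

In each row,
$$N\theta r^{d+s}\asymp ck^{-a},\qquad\frac nkNh^d\epsilon^2\asymp c^2,\qquad Nr^d\theta\epsilon\asymp c^2h^\alpha .$$
For small $c$, (15) gives (13), (17) gives (14) for neighbouring sign vectors, and (16) gives $f_v\in\Sigma_0(\alpha,R_0)$.

We conclude by Assouad's argument. Flipping $v_i$ changes $f_v$ on $C_i$ by at least a constant times $h^{\alpha+d}$ in $L_1$. It changes the law of the data by at most $1/2$ in total variation. So, for uniformly random $v$, every estimator has expected error at least a constant times $h^{\alpha+d}$ on each $C_i$. Summing over the $(2h)^{-d}$ cubes gives the lower bound $h^\alpha\asymp n^{-\alpha/E_1}$.

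*Step 3: the $L_\infty$ bound for $a\le q$.* Take $h\asymp n^{-1/E_\infty}$. Use two states $e=\pm1$, with densities $f_0+e\theta\psi_1$, and put $\pi_v(e)=(1+\epsilon ve)/2$ for $v=\pm1$. Then
$$f_v=f_0+v\theta\epsilon\psi_1,\qquad\|Q_e-P_0\|_*\le\theta h^{d+s},\qquad\mathrm{KL}(\pi_1,\pi_{-1})\le4\epsilon^2 .$$
According to whether the first or the second entry of $E_\infty$ in (3) is larger, take
$$(\theta,\epsilon,k)=\big(c,\ ch^\alpha,\ h^{-(d+s)/a}\big)\qquad\text{or}\qquad\big(ch^\alpha,\ c,\ h^{-(\alpha+d+s)/a}\big).$$
For small $c$, (13) and (14) hold. The two densities are $2c^2h^\alpha$ apart in $L_\infty$, and the two data laws are within $1/2$ in total variation. Hence the maximal risk is at least $c^2h^\alpha/2$.

*Step 4: the $L_\infty$ bound for $a>q$.* Take $h\asymp h_n^*$, and consider i.i.d. samples from the $(2h)^{-d}$ densities $f_0+ch^\alpha\psi_i$. These densities are $ch^\alpha$ apart in $L_\infty$. Each sample has divergence at most $nc^2h^{2\alpha+d}\lesssim c^2\log(1/h)$ from $P_0^{\otimes n}$.

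For small $c$ and large $n$, Fano's inequality (see Tsybakov, 2009, Chapter 2) shows that every test for $i$ has average error probability at least $1/2$. Apply Lemma 14 with a one-state chain and $\varepsilon=1/8$. The error probability remains at least $3/8$, so the maximal risk is at least a constant times $h^\alpha$. ∎

## 5 Conclusion

We have determined the minimax $L_1$ and $L_\infty$ rates for estimating a Hölder density under polynomial $\mathcal C$-mixing, and shown that the ordinary kernel estimator attains them. Geometric mixing costs only a constant factor. The same holds for polynomial mixing above the exponent $(d+s)/(2d)$ under $L_1$-norm and $(d+s)/d$ under $L_\infty$-norm.

Three points remain open. At the exceptional exponents of Theorems 8 and 10 our bounds differ by a power of $\log n$, and Theorem 7 omits $a=s/d$. In the slow regimes our bandwidth depends on $a$, and we have not studied how to select it from the data. Finally, the maps in Theorem 11 are only measurable, so the lower bounds do not rule out faster estimators that exploit smoothness of the map.
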